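\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=25mm]{geometry}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcu}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\big\langle #1\big\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\argmin}{\operatorname*{argmin}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

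\begin{document}

\begin{center}
\textbf{\Large Robust relative error estimation\\ under contamination of finite rank}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Robust estimators for multiplicative regression have a small bias when the outliers lie far in the tails. Outliers that overlap the regular responses generally leave a bias that does not vanish with the sample size. We remove this bias when the unknown laws of the outliers span a space of dimension at most $k$. The outliers may be placed anywhere in the design and may form any fixed fraction below one. We assume that the responses are independent given the predictors, that the noise law is known, and that the coefficient vector is bounded, with slope bounded away from zero. The predictors must satisfy regularity conditions that hold with high probability for well-conditioned Gaussian designs. With $p$ predictors and $n$ observations, our estimator has error $O(\sqrt{p/n})$, as in the uncontaminated model, and comes with a confidence set of that diameter. For fixed $k$, it attains this error in polynomial time once $n\gtrsim p^{(k+1)/2}\log^2n$, whereas $n\gtrsim p$ suffices without computational limits. We also show that, when the fraction of regular responses is a sufficiently small constant, the exponent $(k+1)/2$ cannot be lowered by statistical query algorithms or by low-degree tests. The constants depend on $k$ and on that fraction, and can be very large.
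\end{abstract}
\noindent{\bf Key Words}: heterogeneous contamination; latent bias; relative error estimation; robust estimation; statistical--computational gap

\section{Introduction}

When a response is positive and its unit is arbitrary, it is natural to measure errors in relative terms. This leads to the multiplicative regression model and to criteria such as least product relative error estimation (LPRE) \cite{CGLY,CLWY}. These criteria are sensitive to responses that are very large or close to zero. Hirose and Masuda \cite{HM} therefore proposed an estimator based on the $\gamma$-likelihood. They proved its redescending property and its asymptotic normality, and gave an algorithm that searches for a local minimum.

Their limit theorem concerns uncontaminated data. In their simulations, each response is replaced with a fixed probability by a draw from an outlier law, and they examine whether the normal approximation survives. In their electricity data, the outliers also cluster in particular periods. The available justification in such situations \cite{FE,KF} requires the outliers to lie in the tails of the model. Otherwise a latent bias remains in general, and it eventually dominates the sampling error. It is thus natural to ask whether the parametric rate and valid confidence sets can be recovered when the outliers overlap the regular data, occur at predictor-dependent positions, and are numerous. One would also like an algorithm that does not need a good initial value.

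Some structure is necessary. Diakonikolas, Gao, Kane, Pensia and Xie \cite{DGKPX} studied Gaussian linear regression in which a small proportion $\delta$ of the responses follows an arbitrary predictor-dependent law. The minimax rate is then $\sqrt{p/n}+\delta/\sqrt{\log(e+n\delta^2/p)}$, and efficient statistical query algorithms cannot improve on the order $\delta$. If arbitrary outliers form a majority, one can only output a list of candidates \cite{KKK}, and the statistical query complexity has an exponent that grows as the fraction of regular data decreases \cite{DKPPS}. The parametric rate is attainable under oblivious contamination \cite{DNS}. There, the outliers are additive errors chosen independently of the design, so they still follow the regression function. Semiparametric mixtures of regressions \cite{Van,MWXY} and mixture models for mismatched records \cite{SDB} allow a component that does not follow it, and these works take the mixing proportion to be constant. The closest identification result is due to Kitamura and Laage \cite{KL}, who allow mixing weights that depend freely on the regressors. They do not address the parametric rate or computation in growing dimension.

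In this paper, we measure the complexity of the contamination by its \emph{rank}, the dimension $k$ of the space spanned by the outlier laws. For example, each outlier may come from one of $k$ unknown failure modes, with probabilities that depend arbitrarily on the predictors. The contamination simulated in \cite{HM} has rank one. We assume a known noise law, a bounded coefficient vector with nondegenerate slope, and a regular design. For any fixed outlier fraction below one, we then construct a single estimator with error $O(\sqrt{p/n})$, computable in polynomial time for fixed $k$, provided that $n\gtrsim p^{(k+1)/2}\log^2n$. The outlier fraction affects the constants but not the exponent. When the regular fraction is a sufficiently small constant, we prove statistical query and low-degree lower bounds with the same exponent. In this sense, rank one carries no polynomial computational cost, and each further unit of rank costs a factor $\sqrt p$ in the sample size.

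The starting point is an estimating function that is linear in the coefficient vector and exactly unbiased under contamination. It uses deconvolution as corrected scores do \cite{Ste}, together with an annihilating polynomial as in Prony's method. To find instruments for it, we partition the design by the covariance form of multicalibration \cite{HKRR,GKRSW}. The convex relaxation used for the partition relies on the Cauchy--Schwarz argument familiar from tensors of odd order \cite{BM}. The final choice among candidates is a rank test, related to those for the number of mixture components \cite{KS}. For the lower bounds, we construct a contamination whose generative exponent, in the sense of Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}, is at least $k+1$, and then follow their argument. Their upper bounds do not apply here, because our outliers may depend on all the predictors and our design need not be Gaussian.

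Section \ref{sec:model} describes the model, and Section \ref{sec:est} defines the estimator. Section \ref{sec:theory} states the assumptions and the two theorems. The algorithm is given in Section \ref{sec:alg}, and Section \ref{sec:disc} discusses the limitations. All proofs are in the appendices.

\section{Multiplicative regression with contamination}\label{sec:model}

Let $\bx_1,\dots,\bx_n\in\mbbr^p$ be predictors with $x_{i1}=1$, where $n\ge p\ge2$. We condition on them throughout, so they may be deterministic or form an exogenous, serially dependent sequence. The regular model is
\[
y_i=\exp(s_i)\ve_i,\qquad s_i=\bx_i^T\bbeta_0,
\]
where each $\ve_i$ has the known law of a positive random variable $\ve$. For the LPRE, $\log\ve$ has density proportional to $\exp(-2\cosh z)$, but our upper bounds allow any law. Write $F_t$ for the law of $e^t\ve$.

We observe independent responses
\begin{equation}\label{eq:model}
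y_i\sim w_iF_{s_i}+\delta_iQ_i,\qquad w_i=1-\delta_i\in[0,1],\qquad i=1,\dots,n.
\end{equation}
The outlier ratios $\delta_i$ and the probability measures $Q_i$ on $(0,\infty)$ are unknown. They may depend on $i$, on the whole design and on $\bbeta_0$. In particular, $\delta_i$ may be the indicator of a set chosen by an adversary. The contamination has \emph{rank at most $k$} if the measures $\delta_iQ_i$ span a linear space of dimension at most $k$. This holds when
\[
Q_i=\sum_{l=1}^k\lambda_{il}Q^{(l)}
\]
for arbitrary laws $Q^{(1)},\dots,Q^{(k)}$ and arbitrary mixing weights $\lambda_{il}$. No smoothness, moment or separation condition is placed on these laws.

We write $\av{c}=n^{-1}\sum_{i=1}^nc_i$ and omit the index $i$ inside the brackets. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. The $j$th largest singular value is $\sigma_j$. A polynomial is identified with its coefficient vector and is called a \emph{unit polynomial} if this vector has norm one.

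\section{Robust estimation via a rank condition}\label{sec:est}

\subsection{An unbiased estimating function}

Let $\varphi(\omega)=E(\ve^{\mathrm{i}\omega})$, and choose $\omega_0>0$ such that $|\varphi|\ge1/2$ on $[-\omega_0,\omega_0]$. Fix a strictly positive Schwartz function $\psi$ whose Fourier transform is supported in this interval. One choice is the convolution of a normal density with $|\chi|^2$, where the Fourier transform of $\chi\ne0$ is smooth and supported in $[-\omega_0/2,\omega_0/2]$. For $j=0,\dots,4k+1$, put
\[
g_j(y)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\left\{\int t^j\psi(t)e^{-\mathrm{i}\omega t}dt\right\}\frac{y^{\mathrm{i}\omega}}{\varphi(\omega)}\,d\omega .
\]
These functions are real and bounded. By the Riemann--Lebesgue lemma, they tend to zero as $y\to0$ and as $y\to\infty$. Fourier inversion gives
\[
E\{g_j(e^t\ve)\}=t^j\psi(t),\qquad t\in\mbbr .
\]
Let $\bm g=(g_0,\dots,g_{4k+1})^T$, $G=\sup_y|\bm g(y)|$, $\bY_i=\bm g(y_i)$ and $\bm\nu(t)=(1,t,\dots,t^{4k+1})^T$.

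We measure the departure from rank $k$ by
\begin{equation}\label{eq:eta}
\eta^2=\min_{\dim V\le k}\ \frac1n\sum_{i=1}^n\operatorname{dist}\left(\delta_i\int\bm g\,dQ_i,\ V\right)^2,
\end{equation}
where $V$ ranges over linear subspaces of $\mbbr^{4k+2}$. Thus $\eta=0$ for contamination of rank at most $k$. Fix a minimizer $V$, and let $\bmm_i$ be the projection of $\delta_i\int\bm g\,dQ_i$ on $V$. Then
\begin{equation}\label{eq:dec}
\bY_i=w_i\psi(s_i)\bm\nu(s_i)+\bmm_i+\bze_i,
\end{equation}
where $|\bmm_i|\le G$, the $\bze_i$ are independent, $|\bze_i|\le2G$, and $\av{|E\bze|^2}=\eta^2$.

For a polynomial $P(t)=\sum_{j=0}^{2k}P_jt^j$ and a vector $\bm r=(r_0,\dots,r_{4k+1})^T$, write
\[
P[\bm r]=\sum_jP_jr_j,\qquad P^+[\bm r]=\sum_jP_jr_{j+1}.
\]
The requirement that $P[\bm r]=P^+[\bm r]=0$ for all $\bm r\in V$ imposes at most $2k$ linear constraints on $2k+1$ coefficients. Hence it has a unit solution $P^*$. If $\eta=0$, then
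\begin{equation}\label{eq:unbiased}
E\left\{P^{*+}[\bY_i]-(\bx_i^T\bbeta)P^*[\bY_i]\right\}=w_i\psi(s_i)P^*(s_i)\,\bx_i^T(\bbeta_0-\bbeta).
\end{equation}
The right-hand side vanishes at $\bbeta_0$ for every $i$, whatever the value of $\delta_i$. Two difficulties remain. The polynomial $P^*$ is unknown, and the factor $P^*(s_i)$ changes sign in an unknown way. We deal with the first now and with the second in Section \ref{sec:alg}.

\subsection{The estimator}

Let $\mcb=\{\bbeta:|\bbeta|\le K\}$ be the parameter space. For $\bm r\in\mbbr^{4k+2}$, put $\bm r^-=(r_0,\dots,r_{4k})^T$ and $\bm r^+=(r_1,\dots,r_{4k+1})^T$. Let $\bm f(t)=\psi(t)\bm\nu(t)^-$. For $\bbeta,\bth\in\mcb$, define the $(4k+1)\times(4k+1)$ matrix
\[
\Gamma(\bbeta,\bth)=\Av{\sgn\{\bx^T(\bth-\bbeta)\}\,\psi(\bx^T\bbeta)\,\bm f(\bx^T\bth)\,\{\bY^+-(\bx^T\bbeta)\bY^-\}^T}.
\]
The vectors $\bmm_i$ contribute a matrix of rank at most $2k$, and the regular part of \eqref{eq:dec} contributes nothing at $\bbeta=\bbeta_0$. Given a finite list $\mcl\subset\mcb$, which may depend on the data, we therefore set
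\begin{equation}\label{eq:estimator}
\Lambda(\bbeta)=\max_{\bth\in\mcl}\sigma_{2k+1}\{\Gamma(\bbeta,\bth)\},\qquad
\hat\bbeta\in\argmin_{\bbeta\in\mcl}\Lambda(\bbeta).
\end{equation}
This criterion involves no estimate of the $\delta_i$ or the $Q_i$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Technical assumptions}

Fix an integer $k\ge1$ and constants $K\ge1$ and $\alpha\in(0,1]$.

\begin{Assumption}[Predictors]\label{A:x}
For every unit vector $\bv$, we have $\av{(\bx^T\bv)^2}\le K$ and
\begin{equation}\label{eq:design}
\Av{1\{|\bx^T\bv|\le r^{-2}\}}+\Av{(\bx^T\bv)^2\,1\{|\bx^T\bv|>r\}}\le K/r,\qquad 1\le r\le(n/p)^{1/6}.
\end{equation}
If $k$ is even, we also have
\begin{equation}\label{eq:incoh}
\max_{i\ne j}|\bx_i^T\bx_j|\le K\sqrt p\,\log n .
\end{equation}
\end{Assumption}

\begin{Assumption}[Coefficient vector]\label{A:b}
We have $|\bbeta_0|\le K$, $|(\beta_{2,0},\dots,\beta_{p,0})|\ge1/K$ and $\av{s^{2k+2}}\le K$.
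\end{Assumption}

\begin{Assumption}[Regular responses]\label{A:w}
We have $\av{w}\ge\alpha$.
\end{Assumption}

Appendix \ref{app:design} verifies the conditions on the design for i.i.d.\ sub-Gaussian predictors whose one-dimensional projections have bounded densities. Some anti-concentration is unavoidable, since an adversary could otherwise corrupt every observation outside a hyperplane. The slope condition is also needed. With a zero slope, the outliers could be a rescaled copy of the regular responses, and the intercept would not be identified.

\subsection{Error bound and confidence sets}

\begin{Theorem}\label{thm:upper}
There is a constant $C$, depending only on $k$, $K$, $\alpha$ and the law of $\ve$, for which the following holds under \eqref{eq:model} and Assumptions \ref{A:x}--\ref{A:w}. Let $q\ge1$ and $r_n=\sqrt{(p+q)/n}$.
\begin{enumerate}
\item[(i)] Let $\mcl$ be the list computed in Section \ref{sec:alg}. If
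\begin{equation}\label{eq:n}
n\ge C\left(p^{(k+1)/2}\log^2n+q\right),
\end{equation}
then $\hat\bbeta$ is computed in time $n^{O(k)}$ and, with probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:rate}
|\hat\bbeta-\bbeta_0|\le C(r_n+\eta).
\end{equation}
In particular, the error is at most $Cr_n$ for every contamination of rank at most $k$.
\item[(ii)] If $\mcl$ is a $\sqrt{p/n}$-net of $\mcb$, then \eqref{eq:rate} holds with the same probability as soon as $n\ge C(p+q)$. Condition \eqref{eq:incoh} is not needed here.
\item[(iii)] Suppose that $\eta=0$. There is a constant $C_1$, depending only on $k$, $K$ and the law of $\ve$, such that
\[
\mathcal C=\{\bbeta\in\mcb:\Lambda(\bbeta)\le C_1r_n\}
\]
contains $\bbeta_0$ with probability at least $1-e^{-q}$. This holds for every list, even if Assumption \ref{A:w} fails. Under the conditions of (i) or (ii), the diameter of $\mathcal C$ is at most $Cr_n$ with probability at least $1-2e^{-q}$.
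\end{enumerate}
\end{Theorem}

The proof is given in Appendix \ref{app:upper}. The rate $\sqrt{p/n}$ is optimal for the LPRE noise and standard Gaussian predictors, even without outliers. Indeed, the Kullback--Leibler divergence between $F_t$ and $F_{t+\Delta}$ is a constant multiple of $\cosh\Delta-1$, so the usual Fano argument applies.

\begin{remark}
The bound retains the protection of a redescending estimator. Suppose that each $\delta_iQ_i$ is the sum of three nonnegative measures. Let the first parts have rank at most $k$, let the second parts be supported on $\{|\log y|\ge L\}$, and let the third parts have mass at most $\eta_0$. Then
\[
\eta\le\sup_{|\log y|\ge L}|\bm g(y)|+G\eta_0,
\]
and the supremum tends to zero as $L\to\infty$. Gross outliers may therefore depend on the predictors in an unrestricted way.
\end{remark}

\subsection{Computational lower bound}

A statistical query algorithm with tolerance $\tau$ adaptively submits functions $u(\bx,y)$ with $|u|\le1$. For each, it receives a number within $\tau$ of $E\{u(\bx,y)\}$ \cite{FGRVX}. The tolerance $n^{-1/2}$ represents the accuracy of $n$ observations. See \cite{KWB} for the low-degree method.

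\begin{Theorem}\label{thm:lower}
Let $k\ge1$, and let $\ve$ be the LPRE noise. There are a constant $\alpha_k>0$ and laws $\mathbb P_{\bth}$ of $(\bx,y)$, indexed by unit vectors $\bth\in\mbbr^{p-1}$, with the following properties. Under $\mathbb P_{\bth}$, we have $\bx=(1,\tilde\bx^T)^T$ with $\tilde\bx\sim N(\bm0,I)$. The response follows \eqref{eq:model} with $\bbeta_0=(0,\bth^T)^T$, contamination of rank at most $k$, and $E(w)=2\alpha_k$. Moreover, if $0<\epsilon<1$, $n\le p^{(k+1)/2-\epsilon}$ and $p\to\infty$, then the following hold.
\begin{enumerate}
\item[(i)] There is $c>0$ such that any statistical query algorithm with tolerance $n^{-1/2}$ and at most $\exp(cp^{\epsilon/(k+1)})$ queries has, for some $\bth$ and some admissible answers, error at least $1/2$ with probability $1-o(1)$.
\item[(ii)] Let $E_1$ refer to $n$ observations from $\mathbb P_{\bth}$ with $\bth$ uniform on the sphere. Let $E_0$ refer to $n$ observations with the same marginal laws and with $y$ independent of $\bx$. Then
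\[
|E_1u-E_0u|\le o(1)\,\{\operatorname{var}_0(u)\}^{1/2}
\]
uniformly over all polynomials $u$ of degree at most $p^{\epsilon/(k+1)}$ in the predictors, whose coefficients are square-integrable functions of the responses.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix \ref{app:lower}. Samples from $\mathbb P_{\bth}$ satisfy Assumptions \ref{A:x}--\ref{A:w} with $\alpha=\alpha_k$, with probability as close to one as desired when $K$ and $n$ are large. Thus the exponents in Theorems \ref{thm:upper} and \ref{thm:lower} agree for every $k$.

\section{Algorithm}\label{sec:alg}

We now construct a list of polynomial length that contains an accurate candidate. The construction uses a large integer $R$ and a step size $\kappa>0$. Both depend only on $k$, $K$, $\alpha$ and the law of $\ve$, and are chosen in the proof. Write $\clip_R(t)=\max\{-R,\min(t,R)\}$.

\subsection{A convex set of test vectors}

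We need to detect correlations with the unknown vectors $(s_i^l)_{i\le n}$ for $l\le k+1$. To this end, we place them, up to a few coordinates, in a convex set.

Let $d=\lfloor(k+1)/2\rfloor$. The values at $\bx_1,\dots,\bx_n$ of the polynomials of degree at most $d$ form a subspace of $\mbbr^n$ of dimension $N\le p^d$. Let $\bm\Phi_1,\dots,\bm\Phi_n\in\mbbr^N$ be the rows of a basis of it, normalized so that $\av{\bm\Phi\bm\Phi^T}=I$. Put
\[
\mathcal I=\{i:|\bm\Phi_i|^2\le R^2p^d,\ |\bx_i|^2\le R^2Kp\},\qquad A_i=1\{i\in\mathcal I\}\,\bm\Phi_i\bm\Phi_i^T .
\]
Let $\bm e_i=1\in\mbbr$ if $k$ is odd, and $\bm e_i=\bx_i$ if $k$ is even. For an $N^2\times N^2$ matrix $W$, define the $n\times n$ matrix
\[
\mathcal G(W)_{ij}=(\bm e_i^T\bm e_j)\tr\{W(A_i\otimes A_j)\}.
\]
Let $\mcu$ be the set of $u\in\mbbr^n$ for which there is $W$ such that $\mathcal G(W)$ is symmetric and
\begin{equation}\label{eq:U}
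uu^T\preceq\mathcal G(W),\qquad\|W\|_*\le R^2K^4,\qquad\tr\mathcal G(W)\le R^2K^4\,n\,p^{(k+1)/2}.
\end{equation}
This set is compact, convex and symmetric, and depends only on the design. By Schur complements, it is described by semidefinite constraints.

\subsection{A partition of the design}

We grow a binary tree of depth $T=R^3$. Each node is a weight vector $a\in(0,1]^n$, and the root is $(1,\dots,1)$. Put $\pi_a=\av a$ and $\bar\bY_a=\av{a\bY}/\pi_a$. At node $a$, maximize
\begin{equation}\label{eq:split}
\Av{a(Y_j-\bar Y_{j,a})u}-2G\Av{a(|u|-R)_+}
\end{equation}
over the coordinates $j\in\{0,\dots,4k+1\}$ and over $u\in\mcu$. For each $j$, this is a semidefinite program. With the maximizing $u$, set $b_a=\clip_R(u)/(2R)$. The children of $a$ are $a(1+b_a)/2$ and $a(1-b_a)/2$, where products are coordinatewise. The nodes at each level sum to $(1,\dots,1)$, and $\pi_a\ge4^{-T}$ for every node.

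\subsection{The list of candidates}

Take a $\sqrt{p/n}$-net of the unit polynomials of degree at most $2k$, of size $O(n^k)$. For each $P$ in the net and each level $0,\dots,T-1$ of the tree, perform the following steps.
\begin{enumerate}
\item Form the instrument $Z_i=\sum_aa_iP[\bar\bY_a]$, where the sum is over the nodes of that level.
\item Compute
\begin{equation}\label{eq:IV}
M=\Av{Z\,P[\bY]\,\bx\bx^T},\qquad\bth^{(0)}=\Pi_{\mcb}\left(M^{-1}\Av{Z\,P^+[\bY]\,\bx}\right),
\end{equation}
where $\Pi_{\mcb}$ is the projection on $\mcb$. If $M$ is singular, set $\bth^{(0)}=\bm0$.
\item Starting from $\bth^{(0)}$, apply $n$ times the update
\begin{equation}\label{eq:update}
\bth\leftarrow\Pi_{\mcb}\left(\bth+\kappa\Av{(\psi P)(\bx^T\bth)\,\{P^+[\bY]-(\bx^T\bth)P[\bY]\}\,\bx}\right).
\end{equation}
\item Add the result to $\mcl$.
\end{enumerate}
The tree requires a bounded number of semidefinite programs, each of size polynomial in $n$. The list has $O(n^k)$ elements, so \eqref{eq:estimator} is computed in time $n^{O(k)}$. As usual, we count arithmetic operations and evaluations of the fixed functions $\psi$ and $g_j$, and ignore polynomially small numerical errors.

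\section{Discussion}\label{sec:disc}

Under the assumptions of Section \ref{sec:theory}, contamination of finite rank does not change the rate of relative error regression. This is so even if the outliers are a majority and overlap the regular responses. The rank instead determines the exponent of the sample size at which our polynomial-time algorithm succeeds, and below which statistical query and low-degree methods can fail.

The results have several limitations. The constants come from a compactness argument and from a tree with $2^T$ nodes. The algorithm is therefore a proof of feasibility, and we make no claim about its performance at moderate sample sizes. Theorem \ref{thm:lower} concerns two restricted classes of algorithms and a small fraction of regular responses. We have obtained finite-sample confidence sets but not a limit distribution. It would be useful to remove the knowledge of the noise law, and to allow lagged responses as predictors, as in the application of \cite{HM}.

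\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Positive constants $c$ and $C$ may change from line to line. They depend only on $k$, $K$, $\alpha$ and the law of $\ve$, and not on $R$. Constants $C_R$ may also depend on $R$. By enlarging the constant in the theorem, we may assume that $n/p$ is large enough for \eqref{eq:design} to apply at each fixed value of $r$ used below. Since $|\hat\bbeta-\bbeta_0|\le2K$, we may also assume that $\eta$ is smaller than any prescribed constant.

Let $\xi_1,\dots,\xi_n$ be independent random signs, and put $\Rad(\mathcal F)=E\sup_{u\in\mathcal F}|\av{\xi u}|$ for $\mathcal F\subset\mbbr^n$. Besides symmetrization, we use the following standard facts \cite{LT,Ver,Tro}.
\begin{itemize}
\item[(F1)] Applying coordinatewise $1$-Lipschitz maps that vanish at zero increases $\Rad$ by a factor of at most $2$. By polarization, the set of products of elements of $\mathcal F,\mathcal F'\subset[-1,1]^n$ has $\Rad$ at most $C\{\Rad(\mathcal F)+\Rad(\mathcal F')\}$.
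\item[(F2)] A function of independent variables with bounded differences $c_i$ exceeds its mean by more than $(q\sum c_i^2/2)^{1/2}$ with probability at most $e^{-q}$.
\item[(F3)] For a class of sets $S$ of VC dimension $D\ge1$ and fixed numbers $c_i$, we have $E\sup_S|\sum\xi_ic_i1_S(\bx_i)|\le C(D\sum c_i^2)^{1/2}$.
\item[(F4)] For symmetric $N\times N$ matrices $M_i$, we have $P(\|\sum\xi_iM_i\|\ge t)\le2N\exp\{-t^2/(2\|\sum M_i^2\|)\}$.
\item[(F5)] For matrices $M_{ij}$ and an independent copy $\xi'$ of $\xi$, we have $E\|\sum_{i\ne j}\xi_i\xi_jM_{ij}\|\le4E\|\sum_{i\ne j}\xi_i\xi_j'M_{ij}\|$.
\end{itemize}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:nondeg}
There are constants $r$ and $c>0$ with the following property. For every unit polynomial $A$ of degree at most $4k$, every unit vector $\bv$ and every $\bbeta\in\mcb$, the set
\[
J=\{i:|s_i|\le r,\ |\bx_i^T\bbeta|\le r,\ |\bx_i^T\bv|\ge r^{-2},\ |A(s_i)|\ge c\}
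\]
satisfies $\av{w1_J}\ge\alpha/2$.
\end{lemma}

\begin{proof}
By Markov's inequality and \eqref{eq:design}, the first three conditions exclude a fraction at most $C/r$ of the indices. For real $t$, the number $s_i-t$ is the inner product of $\bx_i$ with a fixed vector of norm at least $1/K$. Hence $|s_i-t|\le1/(Kr^2)$ for a fraction at most $K/r$ of the indices. Exclude these indices for each $t$ that is the real part of a root of $A$, and choose $r$ so that the total excluded fraction is at most $\alpha/2$.

Write $A(t)=A_*\prod_l(t-z_l)$. For each remaining index, $|s_i-z_l|\ge c(1+|z_l|)$ for all $l$. Also, $|A_*|\prod_l(1+|z_l|)$ is at least the sum of the absolute coefficients of $A$, which is at least one. Thus $|A(s_i)|\ge c$.
\end{proof}

\begin{lemma}\label{lem:moment}
For every $\epsilon>0$, there is $C_\epsilon$ with the following property. Let $\mu$ be a measure on $\mbbr$ of mass at most one, and put $\rho(B)=\int B\psi\,d\mu$. If $P$ and $A$ are unit polynomials of degrees at most $2k$ and $k+1$, respectively, then
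\[
\rho(P^2)\le\epsilon+C_\epsilon\left\{\rho(A^2)+\sum_{l=0}^k|\rho(t^lP)|\right\}.
\]
\end{lemma}

\begin{proof}
The left-hand side is uniformly bounded. If the claim fails, there is a sequence of triples $(\mu,P,A)$ along which $\rho(P^2)>\epsilon$ and the expression in braces tends to zero. Pass to a subsequence along which $\mu$ converges vaguely and the polynomials converge. A polynomial times $\psi$ vanishes at infinity, so all the integrals converge.

In the limit, $\rho(A^2)=0$ with $A\ne0$. Hence $\mu$ is supported on at most $k+1$ points. On these points, $P$ agrees with a polynomial $B$ of degree at most $k$. Therefore $\rho(P^2)=\rho(BP)=0$, a contradiction.
\end{proof}

Let $\mathcal H\subset\mbbr^n$ consist of the vectors $(s_i^l)_i$ for $1\le l\le k+1$ and the vectors $((\bx_i^T\bv)^2)_i$ for $|\bv|=1$.

\begin{lemma}\label{lem:U}
For every $h\in\mathcal H$, we have $h1_{\mathcal I}\in\mcu$ and
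\begin{equation}\label{eq:tail}
\Av{(|h|-R)_+}+\Av{|h|1_{\mathcal I^c}}\le CR^{-1/2}.
\end{equation}
Moreover, $\Rad(\mcu)^2\le C_R\,p^{(k+1)/2}\log^2n/n$.
\end{lemma}

\begin{proof}
We have $\av{(|h|-R)_+}\le KR^{-1/2}$. For $h=s^l$, this follows from $\av{s^{2l}}\le K$. For $h=(\bx^T\bv)^2$, it follows from \eqref{eq:design} with $r=R^{1/2}$. Markov's inequality gives $\av{1_{\mathcal I^c}}\le2/R^2$, and \eqref{eq:tail} follows.

Each $h\in\mathcal H$ can be written as
\[
h_i=(\bm e_i^T\bv')(\bm\Phi_i^T\bm\lambda)(\bm\Phi_i^T\bm\lambda'),\qquad|\bv'|\le K,\quad|\bm\lambda|^2\le K,\quad|\bm\lambda'|^2\le K .
\]
For odd $k$, take $\bv'=1$ and split $h$ into two powers of $s$ of degree at most $d$, or into two factors $\bx^T\bv$. For even $k$, take $\bv'=\bbeta_0$ and split $s^{l-1}$ in the same way, or take $\bv'=\bv$ with remaining factors $\bx^T\bv$ and $1$. Put
\[
W=|\bv'|^2(\bm\lambda'\otimes\bm\lambda')(\bm\lambda\otimes\bm\lambda)^T,\qquad c_i=\bm\lambda^TA_i\bm\lambda'.
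\]
Then $\|W\|_*\le K^4$, and $\mathcal G(W)$ is $|\bv'|^2$ times the Gram matrix of the vectors $c_i\bm e_i$. The vector $u=h1_{\mathcal I}$ has coordinates $\bv'^T(c_i\bm e_i)$, so the Cauchy--Schwarz inequality gives $uu^T\preceq\mathcal G(W)$. For odd $k$,
\[
n^{-1}\tr\mathcal G(W)=\av{c^2}\le R^2p^d|\bm\lambda|^2|\bm\lambda'|^2\le R^2K^2p^{(k+1)/2}.
\]
For even $k$, we have $\av{c^2}\le K$ and $|\bm e_i|^2\le R^2Kp$ on $\mathcal I$, so $n^{-1}\tr\mathcal G(W)\le R^2K^4p$. Thus \eqref{eq:U} holds.

For any $u\in\mcu$,
\[
\Big(\sum_i\xi_iu_i\Big)^2\le\tr\mathcal G(W)+\|W\|_*\|X\|,\qquad
X=\sum_{i\ne j}\xi_i\xi_j(\bm e_i^T\bm e_j)A_i\otimes A_j .
\]
Put $B_i=\sum_{j\ne i}\xi'_j(\bm e_i^T\bm e_j)A_j$ and $e_*=\max_{i\ne j}|\bm e_i^T\bm e_j|$. We have
\[
\sum_iA_i^2\preceq R^2p^dn\,I,\qquad\Big\|\sum_iA_i^2\otimes B_i^2\Big\|\le R^2p^dn\max_i\|B_i\|^2 .
\]
Apply (F5), then (F4) to the sum $\sum_i\xi_iA_i\otimes B_i$, and finally (F4) with a union bound to the $B_i$. Since $N\le n$, this gives
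\[
E\|X\|\le C(R^2p^dn\log n)^{1/2}\,E\max_i\|B_i\|\le CR^2e_*\,p^dn\log n .
\]
For odd $k$, $e_*=1$ and $d=(k+1)/2$. For even $k$, $e_*\le K\sqrt p\log n$ and $d=k/2$. The bound on $\Rad(\mcu)$ follows in both cases.
\end{proof}

\subsection{Stochastic terms}

Let $\mathcal A$ be the set of products of at most $T$ vectors of the form $\{1+\clip_R(u)/(2R)\}/2$ with $u\in\mcu$. This deterministic set contains every node of the tree. Let $\mathcal S$ be the class of intersections of at most three halfspaces of $\mbbr^p$. Define
\[
\Xi=\sup_{a\in\mathcal A,\ |\bv|=1}\ \max_{0\le l\le k+1}\big|\av{a\,s^l\,(\bx^T\bv)\,\bze}\big|,\qquad
\Omega=\max_j\sup_{S\in\mathcal S}\big|\av{\zeta_j1_S(\bx)\,\bx}\big| .
\]
Since $x_{i1}=1$, these quantities also bound the corresponding averages without the factor $\bx^T\bv$ or $\bx$.

\begin{lemma}\label{lem:noise}
(a) With probability at least $1-e^{-q}$, we have $\Omega\le C(r_n+\eta)$, where $C$ does not depend on $\alpha$.

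(b) Fix $R$ and $\epsilon>0$. If $\eta$ is small enough and \eqref{eq:n} holds with a large enough constant, then $\Xi\le\epsilon$ with probability at least $1-e^{-q}$.
\end{lemma}

\begin{proof}
(a) The means $E\bze_i$ contribute at most $K^{1/2}\eta$. For the centered part, fix $j$ and a unit vector $\bv$. The class $\mathcal S$ has VC dimension $O(p)$, and $\sum_i(\bx_i^T\bv)^2\le Kn$. By symmetrization, (F3) and (F2),
\[
\sup_{S\in\mathcal S}\big|\av{(\zeta_j-E\zeta_j)1_S(\bx)\,\bx^T\bv}\big|\le C\sqrt{(p+q')/n}
\]
with probability at least $1-e^{-q'}$. Take $q'=q+p\log5+\log(4k+2)$, and apply a union bound over $j$ and over a $1/2$-net of the sphere with at most $5^p$ points.

(b) For a constant $L\ge1$, replace $\bx^T\bv$ by $\clip_L(\bx^T\bv)$ and then $s^l$ by $\clip_{L^2}(s^l)$. By the Cauchy--Schwarz inequality, \eqref{eq:design} and $\av{s^{2l}}\le K$, this changes $\Xi$ by at most $2G(KL^{-1/2}+KL^{-1})$. Choose $L$ so that this is at most $\epsilon/2$.

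After truncation, the means contribute at most $L^3\eta$. The set of vectors $(\bx_i^T\bv)_i$ with $|\bv|=1$ has $\Rad$ at most $(Kp/n)^{1/2}$. Repeated use of (F1) gives $\Rad(\mathcal A)\le C_R\{\Rad(\mcu)+n^{-1/2}\}$. By symmetrization, (F1), Lemma \ref{lem:U} and (F2), the centered part is at most
\[
C_{R,L}\left\{(p^{(k+1)/2}\log^2n+q)/n\right\}^{1/2}
\]
with probability at least $1-e^{-q}$. This proves the claim.
\end{proof}

For a Schwartz function $B$, we have $B(\bx^T\bth)=\int B'(t)1\{\bx^T\bth>t\}\,dt$. Consequently, $\Omega$ also controls the averages in which indicators of halfspaces are replaced by such functions. This control is uniform in $\bth$, at the cost of the factors $\int|B'|$. The rest of the proof is deterministic.

\subsection{The initial estimate}

\begin{lemma}\label{lem:calib}
At some level of the tree below $T$,
\begin{equation}\label{eq:calib}
\sum_a\big|\av{a(\bY-\bar\bY_a)h}\big|\le CR^{-1/2}\qquad\text{for all }h\in\mathcal H,
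\end{equation}
where the sum is over the nodes of that level.
\end{lemma}

\begin{proof}
The quantity $\sum_a\pi_a|\bar\bY_a|^2$ lies in $[0,G^2]$ at each level. Put $\bm\Delta_a=\av{ab_a(\bY-\bar\bY_a)}$. Splitting $a$ into its children $a_+$ and $a_-$ increases this quantity by
\[
\sum_\pm\frac{|\av{a_\pm(\bY-\bar\bY_a)}|^2}{\pi_{a_\pm}}
=\frac{|\bm\Delta_a|^2}4\left(\frac1{\pi_{a_+}}+\frac1{\pi_{a_-}}\right)\ge\frac{|\bm\Delta_a|^2}{\pi_a}.
\]
Hence $\sum_a|\bm\Delta_a|^2/\pi_a\le G^2/T$ at some level. Since $\sum_a\pi_a=1$, we obtain $\sum_a|\bm\Delta_a|\le GR^{-3/2}$ at that level.

Because $|Y_{ij}-\bar Y_{j,a}|\le2G$, the maximum of \eqref{eq:split} is at most $2R|\bm\Delta_a|$. Evaluating \eqref{eq:split} at $u=\pm h1_{\mathcal I}$ therefore gives, for every $j$,
\[
\big|\av{a(Y_j-\bar Y_{j,a})h}\big|\le2R|\bm\Delta_a|+2G\Av{a\{(|h|-R)_++|h|1_{\mathcal I^c}\}}.
\]
Sum over $a$ and $j$, and use $\sum_aa_i=1$ and \eqref{eq:tail}.
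\end{proof}

From now on, we use this level, and put $\mathcal E(P)=\sum_a\pi_aP[\bar\bY_a]^2$. The next lemma shows that the instrument is not weak. It is the reason why test vectors of degree $k+1$ suffice, although $P^*$ may have degree $2k$.

\begin{lemma}\label{lem:energy}
There is $c_1>0$, not depending on $R$, such that $\mathcal E(P^*)\ge c_1$ whenever $R$ is large enough and $\Xi$ is small enough in terms of $R$.
\end{lemma}

\begin{proof}
Put $\mu_{l,a}=\av{as^l}/\pi_a$, so that $|\mu_{l,a}|\le C_R$ and $\sum_a\pi_a\mu_{l,a}^2\le K$ for $0\le l\le k+1$. Put also
\[
\rho_a(B)=\av{aw\psi(s)B(s)}/\pi_a,\qquad
D_a=\sum_{l=1}^{k+1}\big|\av{a(\bY-\bze)(s^l-\mu_{l,a})}\big| .
\]
We have $\av{a\bY(s^l-\mu_{l,a})}=\av{a(\bY-\bar\bY_a)s^l}$. Hence \eqref{eq:calib} gives
\begin{equation}\label{eq:D}
\sum_aD_a\le CR^{-1/2}+C_R\Xi .
\end{equation}

Fix $a$. The $k+1$ vectors $\av{a\bmm(s^l-\mu_{l,a})}$, $1\le l\le k+1$, lie in $V$ and are therefore linearly dependent. Thus there is a unit polynomial
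\[
A_a(t)=\sum_{l=1}^{k+1}\lambda_l(t^l-\mu_{l,a})\qquad\text{with}\qquad\av{a\bmm A_a(s)}=\bm0 .
\]
The $\lambda_l$ are coefficients of $A_a$, so $|\lambda_l|\le1$. By \eqref{eq:dec}, $|\av{aw\psi(s)\bm\nu(s)A_a(s)}|\le D_a$. Taking the inner product with the coefficient vector of $A_a$ yields
\begin{equation}\label{eq:A}
\pi_a\rho_a(A_a^2)\le D_a .
\end{equation}

Next, $P^*[\bY_i-\bze_i]=w_i\psi(s_i)P^*(s_i)$. For $0\le l\le k$, writing $s^l=(s^l-\mu_{l,a})+\mu_{l,a}$ gives
\[
\pi_a|\rho_a(t^lP^*)|\le D_a+|\mu_{l,a}|\left(\pi_a|P^*[\bar\bY_a]|+\Xi\right).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:P}
\sum_a\pi_a|\rho_a(t^lP^*)|\le\sum_aD_a+\{K\mathcal E(P^*)\}^{1/2}+C_R\Xi .
\end{equation}

Lemma \ref{lem:nondeg} gives a constant $c_0>0$ such that
\[
\sum_a\pi_a\rho_a(P^{*2})=\av{w\psi(s)P^*(s)^2}\ge2c_0 .
\]
Apply Lemma \ref{lem:moment} with $\epsilon=c_0$ to each $\rho_a$, multiply by $\pi_a$, and sum over $a$. By \eqref{eq:D}--\eqref{eq:P},
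\[
c_0\le CR^{-1/2}+C_R\Xi+C\,\mathcal E(P^*)^{1/2}.
\]
The claim follows once the first two terms on the right sum to at most $c_0/2$.
\end{proof}

Let $P$ be an element of the net with $|P-P^*|\le\sqrt{p/n}$. Then
\begin{equation}\label{eq:net}
|P[\bmm_i]|+|P^+[\bmm_i]|\le2G\sqrt{p/n},
\end{equation}
and $\mathcal E(P)\ge c_1/2$ when $n/p$ is large. The numbers $d_i=\sum_aa_iP[\bar\bY_a]^2$ lie in $[0,G^2]$ and have average $\mathcal E(P)$. For a unit vector $\bv$, apply \eqref{eq:calib} with $h=(\bx^T\bv)^2$ and then \eqref{eq:design}. The matrix $M$ in \eqref{eq:IV} satisfies
\begin{align*}
\bv^TM\bv&=\sum_aP[\bar\bY_a]\,\av{aP[\bY](\bx^T\bv)^2}\ge\av{d\,(\bx^T\bv)^2}-CR^{-1/2}\\
&\ge r^{-4}\left(c_1/2-G^2K/r\right)-CR^{-1/2}.
\end{align*}
Choose the constant $r\ge1$ so that $G^2K/r\le c_1/4$. Then fix $R$, large enough for Lemma \ref{lem:energy} and for $M\succeq cI$ to hold.

By \eqref{eq:dec}, the regular part cancels in $P^+[\bY_i]-s_iP[\bY_i]$, leaving $P^+[\bmm_i+\bze_i]-s_iP[\bmm_i+\bze_i]$. Since projection on $\mcb$ does not increase the distance to $\bbeta_0$, \eqref{eq:net} yields
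\begin{equation}\label{eq:init}
|\bth^{(0)}-\bbeta_0|\le\|M^{-1}\|\,\big|\av{Z(P^+[\bY]-sP[\bY])\bx}\big|\le C_R\Xi+C\sqrt{p/n}.
\end{equation}
By Lemma \ref{lem:noise}(b), this can be made smaller than any prescribed constant, with probability at least $1-e^{-q}$.

\subsection{The refinement}

By \eqref{eq:dec}, the average in \eqref{eq:update} equals $H(\bth)(\bbeta_0-\bth)+\bm r(\bth)$, where
\[
H(\bth)=\av{w\,(\psi P)(\bx^T\bth)\,(\psi P)(s)\,\bx\bx^T}
\]
and $\bm r(\bth)$ collects the terms in $\bmm$ and $\bze$. Both $\psi(t)P(t)$ and $t\psi(t)P(t)$ are Schwartz functions. Thus \eqref{eq:net} and the observation after Lemma \ref{lem:noise} give
\[
\sup_{\bth}|\bm r(\bth)|\le C\left(\Omega+\sqrt{p/n}\right).
\]

The matrix $H(\bth)$ is symmetric with $\|H(\bth)\|\le C$, and we fix $\kappa$ so that $\kappa\|H(\bth)\|\le1$ for all $\bth$. Lemma \ref{lem:nondeg} gives $H(\bbeta_0)\succeq2c_2I$ for a constant $c_2>0$. Since $\psi P$ is bounded and Lipschitz, \eqref{eq:design} gives
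\[
\|H(\bth)-H(\bbeta_0)\|\le C\sup_{|\bv|=1}\Av{\min\{1,|\bx^T(\bth-\bbeta_0)|\}(\bx^T\bv)^2}\le C\left(r^2|\bth-\bbeta_0|+1/r\right).
\]
Choosing the constant $r$ large, we find $c_3>0$ such that $H(\bth)\succeq c_2I$ whenever $|\bth-\bbeta_0|\le c_3$. On this ball, the updated value $\bth'$ satisfies
\[
|\bth'-\bbeta_0|\le(1-\kappa c_2)|\bth-\bbeta_0|+\kappa C\left(\Omega+\sqrt{p/n}\right).
\]
On the two events of Lemma \ref{lem:noise}, \eqref{eq:init} places $\bth^{(0)}$ in the ball, and the last term is at most $\kappa c_2c_3$. All iterates therefore remain in the ball. After $n$ steps, we obtain an element $\bth^*\in\mcl$ with
\begin{equation}\label{eq:good}
|\bth^*-\bbeta_0|\le C(r_n+\eta).
\end{equation}

\subsection{The selection}

\begin{lemma}\label{lem:select}
For all $\bbeta,\bth\in\mcb$,
\[
c|\bbeta-\bbeta_0|-C(|\bth-\bbeta_0|+\Omega)\le\sigma_{2k+1}\{\Gamma(\bbeta,\bth)\}\le C(|\bbeta-\bbeta_0|+\Omega).
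\]
The upper bound does not use Assumption \ref{A:w}, and its constant does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_w+\Gamma_m+\Gamma_\zeta$ according to \eqref{eq:dec}. The rows of $\Gamma_m$ lie in $\{\bm r_1^++\bm r_2^-:\bm r_1,\bm r_2\in V\}$, so $\Gamma_m$ has rank at most $2k$. The sign is a difference of two indicators of halfspaces, and $\psi(t)$, $t\psi(t)$ and the coordinates of $\bm f$ are Schwartz functions. Hence $\|\Gamma_\zeta\|\le C\Omega$. Finally,
\[
\Gamma_w=\Av{w\,\sgn\{\bx^T(\bth-\bbeta)\}\,\bx^T(\bbeta_0-\bbeta)\,\psi(\bx^T\bbeta)\,\bm f(\bx^T\bth)\bm f(s)^T}
\]
has norm at most $C|\bbeta-\bbeta_0|$. This proves the upper bound.

For the lower bound, compare $\Gamma_w$ with
\[
\Gamma_0=\Av{w\,|\bx^T(\bth-\bbeta)|\,\psi(\bx^T\bbeta)\,\bm f(s)\bm f(s)^T}.
\]
In $\Gamma_w$, first replace $\bx^T(\bbeta_0-\bbeta)$ by $\bx^T(\bth-\bbeta)$, and then $\bm f(\bx^T\bth)$ by $\bm f(s)$. Since $\bm f$ is bounded and Lipschitz,
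\[
\|\Gamma_w-\Gamma_0\|\le C|\bth-\bbeta_0|(1+|\bth-\bbeta|)\le C|\bth-\bbeta_0| .
\]
Lemma \ref{lem:nondeg}, with $\bv$ parallel to $\bth-\bbeta$, gives $\Gamma_0\succeq c|\bth-\bbeta|I$. By Weyl's inequality and the rank bound,
\[
\sigma_{2k+1}(\Gamma_0+\Gamma_m)\ge\sigma_{4k+1}(\Gamma_0)\ge c|\bth-\bbeta| .
\]
The triangle inequality completes the proof.
\end{proof}

We can now prove the theorem. In case (i), \eqref{eq:good} holds with probability at least $1-2e^{-q}$. In case (ii), it holds by the choice of the net, and only Lemmas \ref{lem:nondeg}, \ref{lem:noise}(a) and \ref{lem:select} are needed. In either case, Lemma \ref{lem:select} gives
\begin{equation}\label{eq:final}
c|\bbeta-\bbeta_0|-C(r_n+\eta)\le\Lambda(\bbeta)\le C(|\bbeta-\bbeta_0|+r_n+\eta),\qquad\bbeta\in\mcb .
\end{equation}
Since $\Lambda(\hat\bbeta)\le\Lambda(\bth^*)$, we obtain \eqref{eq:rate}. For (iii), $\Lambda(\bbeta_0)\le C\Omega$ holds for every list, so Lemma \ref{lem:noise}(a) gives the coverage. The first inequality in \eqref{eq:final} bounds the diameter. \qed

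\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The contamination}

Let $t\sim N(0,1)$, and let $H_j$ be the orthonormal Hermite polynomials with positive leading coefficients. Choose an interval $J$ of length one on which $H_1,\dots,H_k$ are all positive. For a small constant $a>0$, put
\[
w(t)=a1_J(t),\qquad c_l=E\{w(t)H_l(t)\}>0,\qquad Q^{(l)}=c_l^{-1}E\{w(t)H_l(t)F_t\},\qquad1\le l\le k .
\]
Each $Q^{(l)}$ is a probability measure. Choose bounded functions $B_1,\dots,B_k$ with $E(H_jB_l)=1\{j=l\}$ for $1\le j,l\le k$. Suitable combinations of $H_11_J,\dots,H_k1_J$ will do, since their Gram matrix is invertible. Define
\[
\lambda_l(t)=\frac{1-w(t)}k+\sum_{j=1}^k\left(\frac1k-1\{j=l\}\right)c_jB_j(t).
\]
The $c_j$ are proportional to $a$, so all the $\lambda_l$ are nonnegative when $a$ is small. Moreover,
\[
\sum_l\lambda_l=1-w,\qquad E(H_j\lambda_l)=-c_l1\{j=l\}\quad(1\le j,l\le k).
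\]

Under $\mathbb P_{\bth}$, let $t=\tilde\bx^T\bth$, and give $y$ the conditional law $w(t)F_t+\sum_l\lambda_l(t)Q^{(l)}$. This contamination has rank at most $k$, and we set $2\alpha_k=aP(t\in J)$. For every Borel set $S$ and $1\le j\le k$,
\[
E\{H_j(t)1(y\in S)\}=c_jQ^{(j)}(S)-c_jQ^{(j)}(S)=0 .
\]
Thus $E\{H_j(t)\mid y\}=0$ for $1\le j\le k$.

Let $\mathbb P_0$ be the product of the two marginal laws, which do not depend on $\bth$. We check that $L_{\bth}=d\mathbb P_{\bth}/d\mathbb P_0$ is square integrable. Let $\phi$ be the density of $\log\ve$. The marginal density of $z=\log y$ is at least $\phi_0(z)=E\{w(t)\phi(z-t)\}$. Under each $Q^{(l)}$, the density of $z$ is at most a constant times $\phi_0$. Finally,
\[
E\{w(t)^2\phi(z-t)^2\}/\phi_0(z)\le\sup_{t\in J}\phi(z-t),
\]
which is integrable for the LPRE noise.

The Hermite expansion of the likelihood ratio is $L_{\bth}=\sum_{j\ge0}H_j(\tilde\bx^T\bth)E\{H_j(t)\mid y\}$. Put $b_j=E[E\{H_j(t)\mid y\}^2]\le1$ and $\chi^2=\sum_{j>k}b_j<\infty$. Then
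\begin{equation}\label{eq:corr}
E_0(L_{\bth}L_{\bth'})=1+\sum_{j>k}b_j(\bth^T\bth')^j .
\end{equation}

\subsection{Statistical queries}

Put $\rho=p^{-1/2+\epsilon/(2k+2)}$. By concentration on the sphere and a union bound, there is a set $\Theta$ of at least $\exp(2cp^{\epsilon/(k+1)})$ unit vectors with pairwise inner products at most $\rho$ in absolute value.

For a query $u$, let $\Theta_u$ be the set of $\bth\in\Theta$ with $|E_{\bth}u-E_0u|>n^{-1/2}$. With suitable signs, the Cauchy--Schwarz inequality and \eqref{eq:corr} give
\[
\frac{|\Theta_u|^2}n\le E_0\Big\{\sum_{\bth\in\Theta_u}\pm(L_{\bth}-1)\Big\}^2\le\chi^2|\Theta_u|+\chi^2\rho^{k+1}|\Theta_u|^2 .
\]
Since $n\rho^{k+1}\le p^{-\epsilon/2}\to0$, we obtain $|\Theta_u|\le2\chi^2n$ for large $p$.

Let the oracle answer $E_0u$ whenever this is admissible, and fix the internal randomness of the algorithm. With $N_q$ queries, the output is the same for all but $2\chi^2nN_q$ elements of $\Theta$. This output is at distance less than $1/2$ from at most one of the corresponding coefficient vectors. For $\bth$ uniform on $\Theta$, the success probability is therefore at most $(2\chi^2nN_q+1)/|\Theta|=o(1)$. This proves (i).

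\subsection{Low-degree polynomials}

Let $D=\lfloor p^{\epsilon/(k+1)}\rfloor$. The supremum of $(E_1u-E_0u)^2/\operatorname{var}_0(u)$ is the squared norm of the projection of the centered likelihood ratio on the polynomials in question. By the Hermite expansion, it equals
\[
\sum_{m=1}^DK_m\,E(\bth^T\bth')^m,
\]
where $\bth$ and $\bth'$ are independent and uniform, and $K_m$ is the coefficient of $\tau^m$ in $(1+\sum_{j>k}b_j\tau^j)^n$. At most $m/(k+1)$ factors contribute a nonconstant term, and $m$ has at most $2^m$ ordered partitions. Hence $K_m\le2^mn^{m/(k+1)}$. Also, $0\le E(\bth^T\bth')^m\le\{m/(p-1)\}^{m/2}$. The sum is thus at most
\[
\sum_{m\ge1}\left\{2n^{1/(k+1)}\sqrt{D/(p-1)}\right\}^m=O\left(p^{-\epsilon/(2k+2)}\right).
\]
This proves (ii). \qed

\section{Random predictors}\label{app:design}

Let $\bx_i=(1,\tilde\bx_i^T)^T$ with i.i.d.\ vectors $\tilde\bx_i$. Suppose that every projection of $\tilde\bx_i$ on a unit vector has sub-Gaussian norm at most $K_0$ and a density bounded by $K_0$. Suppose also that $|\bbeta_0|\le K_0$ and that the slope has norm at least $1/K_0$. We show that, for every $\epsilon>0$, Assumptions \ref{A:x} and \ref{A:b} hold with probability at least $1-\epsilon$ for some $K=K(K_0,k,\epsilon)$.

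Write a unit vector as $\bv=(v_1,\tilde\bv^T)^T$, and let $r\ge2$. If $|\tilde\bv|\ge1/r$, the density bound gives $P(|\bx^T\bv|\le r^{-2})\le2K_0/r$. Otherwise, this event implies $|\tilde\bx^T\tilde\bv|\ge1/2$, which has probability $O(r^{-2})$. Together with the sub-Gaussian tail, this proves the population version of \eqref{eq:design}.

The expected largest deviation of the empirical measure over halfspaces is $O(\sqrt{p/n})$. The same bound holds for the sample second-moment matrix in operator norm \cite{Ver}. The function $t^21\{|t|\le r\}$ has total variation $4r^2$. By Markov's inequality, the empirical and population sides of \eqref{eq:design} therefore differ by $O_p(r^2\sqrt{p/n})$, uniformly in $\bv$ and $r$. This is $O_p(1/r)$ for $r\le(n/p)^{1/6}$.

The bound on $\av{s^{2k+2}}$ follows from Markov's inequality. Finally, $\max_j|\tilde\bx_j|=O_p(\sqrt p+\sqrt{\log n})$. Conditioning on $\tilde\bx_j$ and taking a union bound over the pairs $i\ne j$ gives \eqref{eq:incoh}.

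\end{document}
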